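# Information-Theoretic Generalization Analysis for Arbitrary Statistics, with Minimax Rates for Calibration Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Bounds based on conditional mutual information (CMI) tell us when the average loss of a model can be estimated on its own training data. Quantities that are not averages, such as the calibration error, have required sensitivity assumptions or separate analyses. In this paper, we determine the cost of reusing training data for every real-valued estimation problem. We transform an arbitrary statistic so that, with constant probability, its value on training data lies between the $e^{-t}$ and $1-e^{-t}$ quantiles of the original statistic on fresh data, where $t$ is of the order of the evaluated CMI. It follows that, up to universal constants, the number of training samples needed under an information budget $\kappa$ equals $\kappa$ plus the number of test samples needed for failure probability $e^{-\kappa}$. As an application, the minimax rate for estimating the $\ell_2$ calibration error from $n$ training samples with $K\le5$ classes is $(\kappa/n^2)^{1/(K+3)}+\sqrt{\kappa/n}$. The lower bound holds even for estimators that know the training algorithm.

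## 1 Introduction

A probabilistic classifier can support decisions only if its stated probabilities match the frequencies with which labels occur. The mismatch is measured by the *true calibration error* (TCE), which is often large for modern models [13]. Estimating the TCE is a nonparametric problem and takes far more data than estimating accuracy. The largest labeled dataset at hand is usually the training set, but the model depends on it.

Futami and Fujisawa [1] studied this dependence with the *evaluated conditional mutual information* (eCMI) [3]. They analyzed the binned *expected calibration error* (ECE) of a binary classifier on its training data. They named TCE estimation from training data as a direction for future research, and left the multiclass and $p$-norm errors open. Their later work [2] treats the multiclass ECE for $p=1$. Both analyses rely on the algebraic form of the binned estimator, and neither proves a lower bound in terms of information.

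The obstacle they met is a general one. Existing eCMI bounds apply to averages and to statistics with small sensitivity. Optimal estimators of nonlinear quantities often owe their accuracy to cancellations that sensitivity does not detect. This raises a basic question: *which properties of a trained model can be estimated from its training data, and with how many samples?*

We answer this question by a reduction to estimation on test data. Every real-valued statistic has a modified version whose behavior on training data is controlled by its quantiles on test data (Theorem 1). This characterizes the sample complexity of every real-valued estimation problem under an eCMI budget, with universal constants and no loss in accuracy (Theorem 2). For targets in a metric space, the accuracy changes by a constant factor. For expected error, one estimator serves all budgets at once (Theorem 3).

Our second contribution concerns calibration. We obtain matching upper and lower bounds for the $\ell_2$ calibration error (Theorems 4 and 5). For binary classifiers the rate is $\kappa^{1/5}n^{-2/5}+\sqrt{\kappa/n}$. The familiar form of an information-theoretic bound, the test-data error plus $\sqrt{\kappa/n}$, is therefore unattainable for this problem.

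## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$, and $I(\cdot\,;\cdot)$ for mutual information in nats. All spaces are standard Borel and all maps are measurable. The letters $C,c$ denote positive universal constants. In Section 4 and Appendix C, they may also depend on the number of classes $K$ and the Lipschitz constant $L$.

An algorithm receives $S_{\rm tr}\sim\mathcal D^n$ and independent randomness $R$, and returns $W=\mathcal A(S_{\rm tr},R)\in\mathcal W$. A model is evaluated at a data point by a map $l:\mathcal W\times\mathcal Z\to\mathcal V$, where $\mathcal V$ is arbitrary. We call $(\mathcal D,\mathcal A,l)$ a *learning setting*. For fixed $w$, let $Q_w$ be the law of $l(w,Z)$ with $Z\sim\mathcal D$.

### 2.1 Calibration error and other estimation targets

An *estimation problem* is a class $\mathcal Q$ of distributions on $\mathcal V$ with a functional $\theta:\mathcal Q\to\mathbb R$. A learning setting is *admissible* if $Q_W\in\mathcal Q$ almost surely. The goal is to estimate $\theta(Q_W)$. Following [1], we call the absolute estimation error the *total bias*.

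In calibration, $Z=(X,Y)$ with $Y\in[K]$, the model $f_w$ takes values in the probability simplex, and $l(w,(x,y))=(f_w(x),y)$. Let $e_Y$ be the one-hot label and $g_w(v)=\mathbb E[e_Y\mid f_w(X)=v]$. The target is
$$\mathrm{TCE}_p(f_w)=\big(\mathbb E\,\|g_w(f_w(X))-f_w(X)\|_2^p\big)^{1/p},$$
which is a functional of $Q_w$. For $K=2$ and $p=1$, it is $\sqrt2$ times the TCE of [1].

### 2.2 Evaluated conditional mutual information

Let $\tilde Z\in\mathcal Z^{n\times2}$ have i.i.d. entries with law $\mathcal D$, and let $U$ be uniform on $\{0,1\}^n$ and independent of $\tilde Z$. The training set $\tilde Z_U$ takes entry $U_i$ from row $i$. The remaining entries form $\tilde Z_{\bar U}$.

Let $\tilde V=l(W,\tilde Z)\in\mathcal V^{n\times2}$, $V_{\rm tr}=\tilde V_U$ and $V_{\rm te}=\tilde V_{\bar U}$. Given $W$, we have $V_{\rm te}\sim Q_W^n$. Our estimators see only $V_{\rm tr}$. Define $\mathrm{eCMI}=I(\tilde V;U\mid\tilde Z)$. It is at most $n\log 2$, and
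$$I(\tilde V;U)\le\mathrm{eCMI}\le I(W;U\mid\tilde Z)\le I(W;S_{\rm tr})\le\log|\mathcal W|.\tag{1}$$
For calibration, the eCMI equals the functional CMI (fCMI) of [4]. It is at most $k\log 2n$ for compression schemes of size $k$, and at most $\gamma n$ for algorithms that are $\gamma$-stable in total variation [3]. In both cases $I(W;S_{\rm tr})$ can be infinite.

### 2.3 Limitation of existing work

If $I(W;S_{\rm tr})$ is small, every event that is sufficiently rare on test data is also rare on training data [7, 9, 10]. This is false for the eCMI. Let $Z$ be uniform on $[0,1]$, let $W$ be the first training point, and let $l(w,z)=\mathbf 1\{z=w\}$. Then $\mathrm{eCMI}=\log2$. Yet the largest evaluation is almost surely $0$ on test data and $1$ on training data. A general theorem must therefore modify the statistic.

We also need the information in the whole matrix $\tilde V$. Theorem 4 of [1] is stated with the information in the scalar gap between the training and test ECE, and it does not hold in that form (Appendix D.1). We compare with the matrix version, which is given in a remark in the appendix of [1].

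## 3 Proposed analysis of arbitrary statistics on training data

### 3.1 Transfer from test data to training data

Fix $t>0$. Let $\phi$ be a $\{0,1\}$-valued function of finite sequences in $\mathcal V$. We read $\phi(x)=1$ as saying that the subsample $x$ contradicts some claim. For $s\in\mathcal V^n$ and $J\subseteq[n]$, let $s_J$ be the corresponding subsequence. With $J,J'$ independent uniformly random subsets of $[n]$, define the *score*
$$F_\phi(s)=-\log\mathbb E_J\left[\frac1{1+e^t\,\mathbb E_{J'}\,\phi(s_{J\cap J'})}\right].\tag{2}$$
The outer average favors sets $J$ whose subsamples almost never contradict the claim. A few atypical points have little effect, because $J$ can omit them.

**Lemma 1 (Properties of the score).**

1. $F_\phi$ is nonnegative and nondecreasing in $\phi$, and $e^{F_\phi(s)}\le1+e^t\,\mathbb E\,\phi(s_{J\cap J'})$.
2. If $\phi+\phi'\ge1$, then $F_\phi(s)+F_{\phi'}(s)\ge t-\log2$ for every $s$.
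3. If $S$ has independent coordinates with arbitrary laws, and $\mu=\mathbb EF_\phi(S)$, then
$$\mathbb Ee^{F_\phi(S)/4}\le e^{\mu/2},\qquad\mathbb Ee^{-F_\phi(S)}\le e^{-\mu/3}.$$

The proof is in Appendix B.1.

Now let $T:\mathcal V^m\to\mathbb R$ be any statistic, and suppose that $m\le n/8$ and $3\le t\le n/32$. On a longer sequence, $T$ uses the first $m$ entries. Set $\phi_a^+(x)=\mathbf 1\{T(x)>a\}$ and $\phi_a^-(x)=\mathbf 1\{T(x)<a\}$, with both equal to $1$ when $x$ has fewer than $m$ entries. Write $F_a^\pm$ for their scores. The modified statistic is
$$T^{[t]}(s)=\min\{a\in\mathbb R:F_a^+(s)<t/3\}.\tag{3}$$
It depends only on $T$, $t$ and $n$. The quantiles of $T$ on test data are
$$q_t^-(Q)=\max\{a:Q^m(T<a)\le e^{-t}\},\qquad q_t^+(Q)=\min\{a:Q^m(T>a)\le e^{-t}\}.$$

**Theorem 1 (Generalization bound for an arbitrary statistic).** Let $m\le n/8$ and $3\le t\le n/32$. For every $T:\mathcal V^m\to\mathbb R$ and every learning setting,
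$$\Pr\Big(q_t^-(Q_W)\le T^{[t]}(V_{\rm tr})\le q_t^+(Q_W)\Big)\ge1-\frac{48(\mathrm{eCMI}+4)}t.$$

*Proof sketch.* By part 1 of Lemma 1, the claims $T\le q_t^+$ and $T\ge q_t^-$ have small scores on $V_{\rm te}$. By part 3, for any fixed matrix only an exponentially small fraction of splits give a claim a small score on one half and a large score on the other. The eCMI limits how often $U$ is such a split. Both claims therefore have small scores on $V_{\rm tr}$, and part 2 excludes every incompatible claim. Appendix B.2 gives the details. ∎

**Comparison with existing work:** The nonlinear bounds of Steinke and Zakynthinou [3, Section 5.3] require control of how much the statistic changes when one point is replaced. Theorem 1 assumes nothing about $T$. Its conclusion also involves only the distribution $Q_W$ of the returned model. Hence one-sided, multiplicative and variance-dependent guarantees all carry over to training data.

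### 3.2 Sample complexity of reusing the training data

For an estimation problem $(\mathcal Q,\theta)$ and $\varepsilon>0$, we define two quantities, which may be infinite.

- $n_{\rm te}(\varepsilon,\kappa)$ is the least $m$ for which some $T:\mathcal V^m\to\mathbb R$ satisfies $Q^m(|T-\theta(Q)|>\varepsilon)\le e^{-\kappa}$ for all $Q\in\mathcal Q$.
- $n_{\rm tr}(\varepsilon,\kappa)$ is the least $n$ for which some $T:\mathcal V^n\to\mathbb R$ satisfies $\Pr(|T(V_{\rm tr})-\theta(Q_W)|>\varepsilon)\le1/3$ in all admissible settings with $\mathrm{eCMI}\le\kappa$.

**Theorem 2 (Characterization).** Suppose that $\theta$ takes two values more than $2\varepsilon$ apart. Then, for every $\kappa\ge2$,
$$\max\{\kappa,\,n_{\rm te}(\varepsilon,\kappa)\}\le n_{\rm tr}(\varepsilon,\kappa)\le C\max\{\kappa,\,n_{\rm te}(\varepsilon,\kappa)\}.$$
If $\theta$ takes values in a separable metric space, the lower bound is unchanged and the upper bound holds for $n_{\rm tr}(24\varepsilon,\kappa)$.

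*Proof sketch.* For the upper bound, we amplify the confidence with a constant number of repetitions and apply Theorem 1. For the lower bounds, the algorithm either selects among $e^\kappa$ independent models or memorizes the data. See Appendix B.3. ∎

The bound $n_{\rm tr}\ge n_{\rm te}$ already holds for settings with $\log|\mathcal W|\le\kappa$. Thus, apart from the term $\kappa$, an eCMI budget of $\kappa$ costs the same as selection among $e^\kappa$ fixed models, although the two quantities in (1) can be arbitrarily far apart.

### 3.3 Expected total bias when the eCMI is unknown

**Theorem 3 (Total bias analysis).** Let $\theta:\mathcal Q\to[0,D]$ and $m=\lfloor n/8\rfloor$, and let $\omega:[0,\infty)\to[0,\infty)$ be concave and nondecreasing. Suppose that for each $t\in[4,n/32]$, some $T_t:\mathcal V^m\to\mathbb R$ satisfies
$$Q^m\big(|T_t-\theta(Q)|>\omega(t)\big)\le e^{-t}\quad\text{for all }Q\in\mathcal Q.$$
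Then there is a single estimator $\hat\theta$ such that, in every admissible setting,
$$\mathbb E|\hat\theta(V_{\rm tr})-\theta(Q_W)|\le C\Big(\omega(\mathrm{eCMI}+1)+D\,\frac{\mathrm{eCMI}+1}n\Big).$$

*Proof sketch.* We apply (3) at dyadic values of $t$ and intersect the resulting confidence intervals. The largest $t$ whose interval misses the target has expectation $O(\mathrm{eCMI}+1)$. See Appendix B.4. ∎

## 4 Minimax analysis in calibration error

### 4.1 Upper and lower bounds on the total bias

We use the multiclass form of the smoothness assumption in [1]. The distribution of the predictions is unrestricted.

**Assumption 1.** Almost surely, $g_W$ is $L$-Lipschitz on a set that has full measure under the law of $f_W(X)$ given $W$.

Define
$$\rho_n(\kappa)=\Big(\frac\kappa{n^2}\Big)^{1/(K+3)}+\sqrt{\frac\kappa n}.$$

**Theorem 4 (Upper bound).** There is an estimator such that, for every algorithm and distribution satisfying Assumption 1,
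$$\mathbb E|\hat\theta(V_{\rm tr})-\mathrm{TCE}_2(f_W)|\le C\Big(\rho_n(\mathrm{eCMI}+1)+\mathbf 1\{K\ge6\}\,n^{-1/(K-1)}\Big).$$

*Proof sketch.* By Theorem 3, it suffices to work on test data. We use the debiased binning statistic of [14, 15, 16], and additionally pair up points that are alone in their bins. With $B$ bins, its quadratic noise term is $O((\sqrt{Bt}+t)/n)$ with probability $1-e^{-t}$. We balance this against the squared binning bias. See Appendix C.1. ∎

In Theorem 2, the hard algorithm was allowed to depend on the estimator. For calibration we prove a stronger statement, in which the algorithm is fixed first and the estimator sees the raw data.

**Theorem 5 (Lower bound for a known algorithm).** Let $K\ge2$, $L\ge2$, $p\ge1$ and $1\le\kappa\le n$. There are at most $e^\kappa$ models, and a deterministic algorithm selecting one of them, with the following property. For every estimator $\hat\theta(S_{\rm tr})$, there is a distribution $\mathcal D$ under which all the models satisfy Assumption 1 and
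$$\mathbb E|\hat\theta(S_{\rm tr})-\mathrm{TCE}_p(f_W)|\ge c\,\rho_n(\kappa).$$

*Proof sketch.* Under a prior, each model is independently calibrated or miscalibrated. The algorithm returns a model whose posterior odds of miscalibration are between $1$ and $2$. A second-moment bound shows that $e^\kappa$ candidates suffice to find one. See Appendix C.2. ∎

**Regarding tightness:** For $p=2$, the bounds match for all $1\le\kappa\le n$ when $K\le5$, and for $\kappa\ge n^{1-4/(K-1)}$ when $K\ge6$. For $p=1$ and $K=2$, Theorem 5 shows that the rate $n^{-1/3}+\sqrt{\kappa/n}$ of the binned ECE [1] is optimal whenever $\kappa\ge n^{1/3}$.

**The cost of reuse is not additive:** Let $K=p=2$ and $\kappa=n^{1/5}$. Both the test-data rate and $\sqrt{\kappa/n}$ are of order $n^{-2/5}$, but the minimax error on training data is of order $n^{-9/25}$.

**When training data are preferable:** For $K=p=2$, a test set of size $m$ gives error of order $m^{-2/5}$. In the worst case, the training set attains this order exactly when $\kappa\lesssim\min\{(n/m)^2,\ n\,m^{-4/5}\}$.

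### 4.2 Uniform bounds over function classes

The proof of Theorem 1 also extends the Vapnik–Chervonenkis inequality [22] from averages to all statistics.

**Corollary 1 (Uniform convergence).** Let $\mathcal W$ be countable, and suppose that $|\{l(w,\tilde z):w\in\mathcal W\}|\le N$ for every $\tilde z\in\mathcal Z^{n\times2}$. Under the conditions of Theorem 1, with probability at least $1-10Ne^{-t/48}$,
$$q_t^-(Q_w)\le T^{[t]}(l(w,S_{\rm tr}))\le q_t^+(Q_w)\quad\text{for all }w\in\mathcal W.$$

Deterministic algorithms with continuous predictions can have large eCMI. For classes of bounded capacity, rounding removes this difficulty.

**Corollary 2 (Pseudo-dimension).** Let $K=2$, and let the predicted probabilities of the first label form a class of pseudo-dimension $P\ge1$. One estimator of $\mathrm{TCE}_2(f_W)$ has expected total bias at most $C\rho_n(P\log2n)$ for every algorithm and distribution satisfying Assumption 1.

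Both corollaries are proved in Appendix C.3.

## 5 Related work

The CMI and eCMI were introduced by Steinke and Zakynthinou [3], whose nonlinear results cover statistics with bounded differences and the area under the ROC curve. Later refinements [4, 5, 6] concern average losses. The analyses in [1, 2] are the closest earlier results for calibration. To our knowledge, no earlier eCMI bound covers arbitrary statistics.

Arbitrary tests can be transferred under the stronger assumptions of bounded mutual information or max-information [7, 8, 9, 10]. Feldman and Steinke [11] stated guarantees through quantiles on fresh data, as we do. They split the sample into blocks and take a private median, which multiplies the sample size by the number of blocks. Blanc [12] uses subsampling to limit the information that queries release. In our setting the model has already been trained, and the subsamples contain a constant fraction of the data.

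On test data, the $\ell_2$ calibration error is studied in [14, 15, 16], and general norms in [17]. The exponent of $\rho_n(1)$ is the minimax testing exponent of Lee et al. [15]. A similar interaction between confidence and the number of bins appears in identity testing [18].

Several of our tools are standard: the entropy method for self-bounding functions [19], the intersection of confidence intervals [20], Ingster's random-sign prior [23], and confidence amplification in metric spaces [24]. The main new ingredient is the score (2) and its use on the evaluated supersample.

## 6 Conclusion and limitations

We showed that reusing training data under an eCMI budget $\kappa$ is, up to constants and $\kappa$ additional samples, as hard as estimating with failure probability $e^{-\kappa}$ on test data. We used this to obtain minimax rates for the $\ell_2$ calibration error.

Our results concern statistical complexity, and the constants are large. The statistic (3) can be approximated with $e^{O(t)}$ evaluations of $T$ (Appendix D.2), which is not a practical algorithm. For calibration, a gap remains when $K\ge6$ and $\kappa$ is small. For $p\ne2$, Theorem 2 reduces the exact rate to a problem about test data, which we do not solve here.

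## Appendix A: Auxiliary facts

**Donsker–Varadhan inequality.** Let $U'$ have the law of $U$ and be independent of $X$. For bounded $G$,
$$\mathbb EG(X,U)\le I(X;U)+\log\mathbb Ee^{G(X,U')}.\tag{4}$$

**Modified logarithmic Sobolev inequality** [19, Theorem 6.6]. Let $F$ be a bounded function of independent variables $S_1,\dots,S_n$, and let $F_i$ be any bounded function of the variables other than $S_i$. With $\varphi(x)=e^x-x-1$, for every $\lambda\in\mathbb R$,
$$\lambda\,\mathbb E[Fe^{\lambda F}]-\mathbb E[e^{\lambda F}]\log\mathbb E[e^{\lambda F}]\le\sum_{i=1}^n\mathbb E\big[e^{\lambda F}\varphi(-\lambda(F-F_i))\big].\tag{5}$$

**Hanson–Wright inequality** [21]. Let $\zeta_i\in[-1,1]$ be independent and centered, and let $A$ have zero diagonal. With probability at least $1-2e^{-t}$,
$$|\zeta^\top A\zeta|\le C\big(\|A\|_{\rm F}\sqrt t+\|A\|_{\rm op}\,t\big).\tag{6}$$

## Appendix B: Proofs of Section 3

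### B.1 Proof of Lemma 1

Fix $s$ and write
$$b(J)=\mathbb E_{J'}\phi(s_{J\cap J'}),\qquad h(J)=\frac1{1+e^tb(J)}\in(0,1],\qquad F=F_\phi(s)=-\log\mathbb E_Jh(J).$$

**Part 1.** Nonnegativity and monotonicity are immediate. Jensen's inequality gives $\mathbb Eh(J)\ge1/(1+e^t\,\mathbb Eb(J))$.

**Part 2.** Let $b',h',F'$ correspond to $\phi'$. Since $J\cap J'$ is symmetric in $J$ and $J'$, and $h,h'\le1$,
$$e^{-F-F'}\le\mathbb E\big[h(J)h'(J')(\phi+\phi')(s_{J\cap J'})\big]\le\mathbb E[h(J)b(J)]+\mathbb E[h'(J')b'(J')]\le2e^{-t}.$$

**Part 3.** Let $F_i=-\log\mathbb E[h(J)\mid i\notin J]$, which does not depend on $s_i$. Define the probability measure $\nu(J)=2^{-n}h(J)e^F$ and set $\pi_i=\nu(i\notin J)$. Then
$$F-F_i=\log(2\pi_i).$$

For $i\notin J$, restricting to the event $i\notin J'$ gives $b(J\cup\{i\})\ge b(J)/2$. Hence $h(J\cup\{i\})\le2h(J)$, and so $1-\pi_i\le2\pi_i$. Therefore $2\pi_i\in[2/3,2]$ and $|F-F_i|\le\log2$.

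Since $h\le1$, the relative entropy of $\nu$ with respect to the uniform measure is $\mathbb E_\nu\log(he^F)\le F$. Relative entropy with respect to a product measure is at least the sum of the relative entropies of the marginals. Pinsker's inequality therefore gives $\sum_i(2\pi_i-1)^2\le2F$. As $(\log x)^2\le\frac32(x-1)^2$ for $x\ge2/3$, we obtain, for every $s$,
$$\sum_{i=1}^n(F-F_i)^2\le3F.\tag{7}$$

Now let $\Psi(\lambda)=\log\mathbb Ee^{\lambda F_\phi(S)}$. We have $\varphi(x)\le\frac23x^2$ for $x\le\log2$. For $|\lambda|\le1$, inequalities (5) and (7) thus yield
$$\lambda\Psi'(\lambda)-\Psi(\lambda)\le2\lambda^2\Psi'(\lambda).$$
This says that $\Psi(\lambda)/\lambda-2\Psi(\lambda)$ is nonincreasing on $[-1,1]$, with value $\mu$ at $0$ by continuity. Evaluating at $1/4$ and $-1$ gives $2\Psi(1/4)\le\mu\le-3\Psi(-1)$. ∎

### B.2 Proof of Theorem 1

**Lemma 2.** Let $\Phi$ be a family of functions $\phi$ that is totally ordered pointwise, and fix $\tilde v\in\mathcal V^{n\times2}$. Call $u\in\{0,1\}^n$ *bad* if some $\phi\in\Phi$ satisfies
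$$F_\phi(\tilde v_u)\ge t/3\quad\text{and}\quad F_\phi(\tilde v_{\bar u})\le t/48.$$
The fraction of bad $u$ is at most $2e^{-t/48}$.

*Proof.* Only finitely many subsequences can be formed from $\tilde v$. Hence the functions $u\mapsto F_\phi(\tilde v_u)$ form a finite, totally ordered family. For uniform $u$, the coordinates of $\tilde v_u$ are independent, so part 3 of Lemma 1 applies.

Among the functions with mean at most $t/8$, take the largest. By Markov's inequality, it is at least $t/3$ with probability at most $e^{t/16-t/12}=e^{-t/48}$. Among the functions with mean greater than $t/8$, take the smallest. Its value at $\bar u$ is at most $t/48$ with probability at most $e^{t/48-t/24}=e^{-t/48}$. Every bad $u$ belongs to one of these events, where an empty subfamily contributes no event. ∎

*Proof of Theorem 1.* Since $|J\cap J'|$ is binomial with parameters $n$ and $1/4$, Hoeffding's inequality gives
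$$\Pr(|J\cap J'|<m)\le e^{-n/32}\le e^{-t}.\tag{8}$$
The map $a\mapsto F_a^+(s)$ is a nonincreasing, right-continuous step function. It equals $\log(1+e^t)$ for small $a$. By (8) and part 1 of Lemma 1, it is at most $\log2<t/3$ for large $a$. So the minimum in (3) exists.

Let $\mathcal B_t(\tilde v)$ be the set of splits that are bad for the family $\{\phi_a^+\}$ or for the family $\{\phi_a^-\}$. Rational $a$ suffice in this definition, so the set is jointly measurable. By Lemma 2, its uniform measure is at most $4e^{-t/48}$.

Write $q^\pm=q_t^\pm(Q_W)$. Given $W$, we have $V_{\rm te}\sim Q_W^n$. Part 1 of Lemma 1 and (8) give
$$\mathbb E\big[\exp F_{q^\pm}^\pm(V_{\rm te})\mid W\big]\le1+e^t(e^{-t}+e^{-t})=3.\tag{9}$$
Let $\mathcal E_t$ be the event that one of these two scores exceeds $t/48$. Then $\Pr(\mathcal E_t)\le6e^{-t/48}$.

Suppose that $\mathcal E_t$ does not occur and $U\notin\mathcal B_t(\tilde V)$. Then $F_{q^+}^+(V_{\rm tr})$ and $F_{q^-}^-(V_{\rm tr})$ are both below $t/3$. The first bound gives $a:=T^{[t]}(V_{\rm tr})\le q^+$. If $a<q^-$, then $\phi_a^++\phi_{q^-}^-\ge1$, and part 2 of Lemma 1 gives $t-\log2<2t/3$. This is impossible for $t\ge3$. Hence
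$$\big\{T^{[t]}(V_{\rm tr})\notin[q^-,q^+]\big\}\subseteq\mathcal E_t\cup\{U\in\mathcal B_t(\tilde V)\}.\tag{10}$$

Applying (4) to $G(\tilde v,u)=(t/48)\mathbf 1\{u\in\mathcal B_t(\tilde v)\}$ and using (1), we get
$$\frac t{48}\Pr(U\in\mathcal B_t(\tilde V))\le\mathrm{eCMI}+\log5.$$
Finally, $(t/48)\Pr(\mathcal E_t)\le6/e$ and $\log5+6/e<4$. ∎

### B.3 Proof of Theorem 2

**The lower bound $n_{\rm te}$.** Let $n<n_{\rm te}(\varepsilon,\kappa)$ and fix $T:\mathcal V^n\to\mathbb R$. For some $Q\in\mathcal Q$, its failure probability under $Q^n$ exceeds $e^{-\kappa}$. Let $M=\lfloor e^\kappa\rfloor$, $\mathcal D=Q^M$, $\mathcal W=[M]$ and $l(w,z)=z_w$. The algorithm returns a coordinate on whose $n$ observations $T$ fails, if there is one, and returns $1$ otherwise. Then $Q_W=Q$ and $\mathrm{eCMI}\le\kappa$. The failure probability is at least $1-(1-e^{-\kappa})^M\ge1-e^{-1/2}>1/3$.

**The lower bound $\kappa$.** If $n\le\kappa$, every algorithm has $\mathrm{eCMI}\le\kappa$. Choose $Q_0,Q_1\in\mathcal Q$ whose targets are more than $2\varepsilon$ apart. Let $Z=(V^0,V^1,\xi)$ have independent components, with $V^j\sim Q_j$ and $\xi$ uniform on $[0,1]$. Let $W$ list the training values of $\xi$. For $j\in\{0,1\}$, let $l_j(w,z)=v^0$ if $\xi$ occurs in $w$, and $l_j(w,z)=v^j$ otherwise. In both settings $V_{\rm tr}\sim Q_0^n$, while $Q_W=Q_j$. Every estimator fails with probability at least $1/2$ in one of them.

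Both arguments apply in any metric space.

**The upper bound.** Assume that $n_{\rm te}(\varepsilon,\kappa)$ is finite. Run the corresponding estimator on $2k-1$ disjoint blocks, with $k=1728$, and let $T$ be the median. The probability that at least $k$ blocks fail is at most $4^ke^{-k\kappa}\le e^{-k\kappa/4}=e^{-t}$, where $t=432\kappa$. Thus
$$[q_t^-(Q),q_t^+(Q)]\subseteq[\theta(Q)-\varepsilon,\theta(Q)+\varepsilon].$$
Apply Theorem 1 with $m=(2k-1)n_{\rm te}(\varepsilon,\kappa)$ and $n=\lceil\max\{8m,32t\}\rceil$. The failure probability is at most $48(\kappa+4)/t\le1/3$.

**Metric spaces.** Keep $k,t,m,n$, and denote the metric by $\delta$. In place of the median, let $T$ be the first block estimate that is within $2\varepsilon$ of at least $k$ block estimates, or the first block estimate if there is none. If at least $k$ blocks succeed, then $\delta(T,\theta)\le\varepsilon':=3\varepsilon$. So $T$ has accuracy $\varepsilon'$ with probability at least $1-e^{-t}$.

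Use $n+m$ training points. Denote the first $n$ rows by $A$ and the others by $A'$. Fix a dense sequence in the metric space. For each point $a$ of it, let $\phi_a(x)=\mathbf 1\{\delta(T(x),a)>3\varepsilon'\}$, with value $1$ on sequences shorter than $m$. The estimator returns the first $a$ with $F_{\phi_a}(V_{{\rm tr},A})<t/3$, or a fixed point if none exists.

For the analysis, let $a_0$ be the first point within $\varepsilon'$ of $T(V_{{\rm te},A'})$. Except with probability $e^{-t}$, we have $\delta(a_0,\theta(Q_W))\le2\varepsilon'$. On this event, conditionally on $W$ and $V_{{\rm te},A'}$, the calculation (9) applies to $F_{\phi_{a_0}}(V_{{\rm te},A})$. This score therefore exceeds $t/48$ with probability at most $3e^{-t/48}$.

The point $a_0$ is a function of $(\tilde V,U_{A'})$, and
$$I(\tilde V,U_{A'};U_A)=I(\tilde V;U_A\mid U_{A'})\le I(\tilde V;U)\le\kappa.$$
By Lemma 2 for $\Phi=\{\phi_{a_0}\}$ and (4), the split $U_A$ is bad with probability at most $48(\kappa+\log3)/t$. The three failure probabilities sum to at most $48(\kappa+4)/t\le1/3$.

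Outside these events, $F_{\phi_{a_0}}(V_{{\rm tr},A})<t/3$. By part 2 of Lemma 1, the returned point is within $6\varepsilon'$ of $a_0$. Its error is at most $8\varepsilon'=24\varepsilon$. ∎

### B.4 Proof of Theorem 3

Call $t$ a *level* if it is a power of two in $[4,n/32]$. For each level, let $H_t$ be the closed interval of radius $\omega(t)$ centered at $T_t^{[t]}(V_{\rm tr})$. Find the smallest level $t_0$ for which $[0,D]\cap\bigcap_{t\ge t_0}H_t$ is nonempty, and let $\hat\theta$ be the smallest point of this set. If there is no such level, let $\hat\theta=0$.

Let $\tau$ be the largest level with $\theta(Q_W)\notin H_\tau$, and let $\tau=2$ if there is none. If $2\tau\le n/32$, then $t_0\le2\tau$, so both $\hat\theta$ and $\theta(Q_W)$ lie in $H_{2\tau}$. Otherwise the error is at most $D\le64D\tau/n$. In either case,
$$|\hat\theta-\theta(Q_W)|\le2\omega(2\tau)+64D\tau/n.\tag{11}$$

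Define $\mathcal B_t$ and $\mathcal E_t$ as in Appendix B.2, using the statistic $T_t$. Let $\tau_1(\tilde v,u)$ be the largest level with $u\in\mathcal B_t(\tilde v)$, or $0$ if there is none. For every $\tilde v$ and uniform $U'$,
$$\mathbb Ee^{\tau_1(\tilde v,U')/96}\le1+\sum_t4e^{-t/96}\le C.$$
So (4) gives $\mathbb E\tau_1(\tilde V,U)\le C(\mathrm{eCMI}+1)$. By (10),
$$\tau\le2+\tau_1(\tilde V,U)+\sum_tt\,\mathbf 1_{\mathcal E_t}.$$
The last sum has expectation at most $\sum_t6te^{-t/48}\le C$. Hence $\mathbb E\tau\le C(\mathrm{eCMI}+1)$. The result follows from (11), Jensen's inequality, and $\omega(Cx)\le C\omega(x)$ for $C\ge1$. ∎

## Appendix C: Proofs of Section 4

Throughout, $d=K-1$.

### C.1 Proof of Theorem 4

Let $(v_i,y_i)_{i\le m}$ be i.i.d. prediction–label pairs with an $L$-Lipschitz calibration function $g$. Let $\theta$ be their $\mathrm{TCE}_2$, and let $1\le t\le m$. Set
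$$k=\lceil(m^2/t)^{1/(d+4)}\rceil,\qquad B=k^d,\qquad\eta^2=k^{-2}+\frac{\sqrt{Bt}+t}m+\mathbf 1\{d\ge5\}m^{-2/d}.$$
Then $\eta\le C(\rho_m(t)+\mathbf 1\{d\ge5\}m^{-1/d})$. We construct a statistic with error at most $C\eta$ with probability at least $1-e^{-t}$.

**Grouping.** Divide $[0,1]^d$ into $B$ equal cubes, and assign each $v_i$ to a cube by its first $d$ coordinates. Every cube with at least two points forms a group. Among the remaining points, repeatedly remove a closest pair and make it a group. There are at most $B$ groups, and at most one point is left over.

By the pigeonhole principle, any $j\ge2$ points of the simplex contain a pair at distance at most $Cj^{-1/d}$. Therefore
$$\sum_G|G|\operatorname{diam}(G)^2\le Cmk^{-2}+C\sum_{j\le\min\{B,m\}}j^{-2/d}\le Cm\eta^2.\tag{12}$$
Here the last sum is at most $2\sqrt B$ for $d\le4$, and at most $Cm^{1-2/d}$ for $d\ge5$.

**The statistic.** Let $A_{ij}=1/(|G|-1)$ when $i\ne j$ belong to the same group $G$, and let $A_{ij}=0$ otherwise. This matrix is symmetric and nonnegative, and the row of each grouped point sums to $1$. Thus $\|A\|_{\rm op}\le1$, and $\|A\|_{\rm F}^2=\sum_G|G|/(|G|-1)\le2B$. Define
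$$\hat S=\frac1m\sum_{i,j}A_{ij}\langle e_{y_i}-v_i,\ e_{y_j}-v_j\rangle,\qquad T_t=\sqrt{\max\{\hat S,0\}}.$$

**Error analysis.** Condition on the $v_i$, which fixes $A$. Let $r_i=g(v_i)-v_i$, $\zeta_i=e_{y_i}-g(v_i)$ and $\bar r=(m^{-1}\sum_i\|r_i\|^2)^{1/2}$. The $\zeta_i$ are independent, centered and bounded. We have
$$m\hat S=\sum_{i,j}A_{ij}\langle r_i,r_j\rangle+2\sum_{i,j}A_{ij}\langle r_j,\zeta_i\rangle+\sum_{i,j}A_{ij}\langle\zeta_i,\zeta_j\rangle.$$

- The first sum equals $\sum_{i\text{ grouped}}\|r_i\|^2-\frac12\sum_{i,j}A_{ij}\|r_i-r_j\|^2$. By (12) and the Lipschitz assumption, it is within $Cm\eta^2$ of $m\bar r^2$.
- By Hoeffding's inequality and $\|A\|_{\rm op}\le1$, the second term has absolute value at most $C\bar r\sqrt{mt}$, except with probability $e^{-t}/3$.
- By (6) applied to each of the $K$ coordinates, the third sum has absolute value at most $C(\sqrt{Bt}+t)$, except with probability $e^{-t}/3$.

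Thus $|T_t^2-\bar r^2|\le C(\eta^2+\bar r\eta)$.

The variables $\|r_i\|^2$ lie in $[0,2]$ and have mean $\theta^2$, so their variance is at most $2\theta^2$. Bernstein's inequality gives $|\bar r^2-\theta^2|\le C(\eta^2+\theta\eta)$, except with probability $e^{-t}/3$.

For $x,y\ge0$, the bound $|x^2-y^2|\le C(\eta^2+y\eta)$ implies $|x-y|\le C'\eta$. To see this, use $|x-y|^2\le|x^2-y^2|$ when $y\le\eta$, and $|x-y|\le|x^2-y^2|/y$ otherwise. Applying this twice gives $|T_t-\theta|\le C\eta$.

Finally, apply Theorem 3 with $D=\sqrt2$ and $\omega(t)=C(\rho_n(t)+\mathbf 1\{d\ge5\}n^{-1/d})$. The term $(\mathrm{eCMI}+1)/n$ is absorbed because $\mathrm{eCMI}\le n\log2$. ∎

### C.2 Proof of Theorem 5

**A single model.** Let the first $d$ coordinates of $v$ be uniform on the cube of side $K^{-2}$ centered at $(1/K,\dots,1/K)$. Let $\mu$ be the resulting law on the simplex. Every coordinate of $v$ is at least $1/(2K)$ and has mean $1/K$.

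Fix a nonzero Lipschitz function $\psi:[0,1]^d\to[-1,1]$ that vanishes on the boundary and has integral zero. Divide the support cube into $B=k^d$ equal cubes. Let $\psi_b$ be the copy of $\psi$ with its argument rescaled to cube $b$, extended by zero. For $\sigma\in\{-1,1\}^B\cup\{0\}$, set
$$g_\sigma(v)=v+\gamma\sum_b\sigma_b\psi_b(v)(e_1-e_2).$$
There is $c_0>0$ such that, whenever $\gamma k\le c_0$, the function $g_\sigma$ is $2$-Lipschitz and takes values in the simplex.

Let $Q_\sigma$ be the law of $(v,Y)$ with $v\sim\mu$ and $Y\mid v\sim g_\sigma(v)$. The label is uniform under every $Q_\sigma$, because $\int\psi_b\,d\mu=0$. The $\mathrm{TCE}_p$ is $0$ under $Q_0$. Under every other $Q_\sigma$, it is at least $\sqrt2\gamma\int|\psi|=:2c_1\gamma$.

Let $\bar Q$ be the average of $Q_\sigma^n$ over $\sigma\in\{-1,1\}^B$, and let $\Lambda=d\bar Q/dQ_0^n$. Put
$$\alpha_b=\gamma^2\int\psi_b^2\Big(\frac1{v_1}+\frac1{v_2}\Big)d\mu\le\frac{4K\gamma^2}B.$$
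For independent uniform sign vectors $\sigma,\sigma'$,
$$\mathbb E_{Q_0^n}\Lambda^2=\mathbb E\Big(1+\sum_b\sigma_b\sigma_b'\alpha_b\Big)^n\le\prod_b\cosh(n\alpha_b).$$
Take $\gamma=c\rho_n(\kappa)$ with $c\le c_0/2$, and $k=\lfloor c_0/\gamma\rfloor\ge1$. Since $\log\cosh x\le\min\{x,x^2\}$ for $x\ge0$, a sufficiently small $c$ gives
$$\log\mathbb E_{Q_0^n}\Lambda^2\le C\min\{n\gamma^2,\ n^2\gamma^{d+4}\}\le\kappa/20.$$
With $\chi=e^{\kappa/20}$, a change of measure and Markov's inequality give
$$\bar Q(\Lambda<1/4)\le1/4,\qquad\bar Q(\Lambda>4\chi)\le1/4.\tag{13}$$

If $\kappa<20$, use the single model $f(x)=x$. By (13),
$$\int\min\{dQ_0^n,d\bar Q\}=\mathbb E_{\bar Q}\min\{1,1/\Lambda\}\ge\frac3{16e}.$$
So every estimator has error at least $c_1\gamma$ with probability at least $3/(32e)$ under some $Q_\sigma$. From now on, assume $\kappa\ge20$.

**Many models.** For each $h\in\{1/4,1/2,1,2,\dots\}$ with $h\le4\chi$, create $\lceil20\chi\rceil$ indices $j$ and set $h_j=h$. The total number of indices is $M\le126\chi^2\le e^\kappa$. An input is a tuple $X=(X^1,\dots,X^M)$ of points of the simplex, and the models are $f_j(X)=X^j$.

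We define a prior on $\mathcal D$. Independently for each $j$, let $\sigma^j$ be a uniform sign vector with probability $1/(1+h_j)\ge1/(5\chi)$, and let $\sigma^j=0$ otherwise. Given these states, draw $Y$ uniformly, and draw the $X^j$ independently from $Q_{\sigma^j}(\cdot\mid Y)$. Then $(f_j(X),Y)\sim Q_{\sigma^j}$, so every model satisfies Assumption 1.

Let $s^j=(X_i^j,Y_i)_{i\le n}$. The label vector $\mathbf y$ is independent of the states, and the pairs $(\sigma^j,s^j)$ are independent given $\mathbf y$. Hence the posterior odds of $\sigma^j\ne0$, given the entire training set, are $\Lambda(s^j)/h_j$. Call $j$ *ambiguous* if these odds lie in $[1,2)$. The algorithm returns the first ambiguous index, or $1$ if there is none.

Let $\beta(\mathbf y)=\bar Q(1/4\le\Lambda\le4\chi\mid\mathbf y)$. By (13), $\mathbb E\beta\ge1/2$, and so $\Pr(\beta\ge1/4)\ge1/3$. The intervals $[h,2h)$ cover $[1/4,4\chi]$, which gives
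$$\sum_j\Pr(j\text{ is ambiguous}\mid\mathbf y)\ge20\chi\cdot\frac1{5\chi}\,\beta(\mathbf y)=4\beta(\mathbf y).$$
By conditional independence, an ambiguous index exists with probability at least $(1-e^{-1})/3>1/5$.

On this event, $\mathrm{TCE}_p(f_W)=0$ and $\mathrm{TCE}_p(f_W)\ge2c_1\gamma$ each have posterior probability at least $1/3$. Every estimator therefore has Bayes risk at least $c_1\gamma/15$. Its risk is at least this large for some $\mathcal D$ in the support of the prior. ∎

### C.3 Proofs of Corollaries 1 and 2

For Corollary 1, let the algorithm return the first $w$ that violates the conclusion, or a fixed model if there is none. Given $\tilde Z$, the matrix $\tilde V$ belongs to a fixed list of at most $N$ matrices, and $U$ is uniform. A union bound gives $\Pr(U\in\mathcal B_t(\tilde V))\le4Ne^{-t/48}$. By (10), a violation exists with probability at most $(4N+6)e^{-t/48}$.

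For Corollary 2, divide $[0,1]$ into $n$ equal bins and round each predicted probability to the midpoint of its bin. The rounded predictions on $2n$ inputs are determined by at most $2n^2$ threshold comparisons. By Sauer's lemma, their eCMI is at most $P\log(2n^2+1)$.

The calibration function of the rounded model is the average of $g_W$ over each bin. Points in two different bins are at most twice as far apart as the midpoints of those bins. Hence the rounded model satisfies Assumption 1 with constant $2L$. Rounding changes $g_W(v)-v$ by at most $C/n$ almost everywhere, so it changes $\mathrm{TCE}_2$ by at most $C/n$. Apply Theorem 4 to the rounded model. ∎

## Appendix D: Further discussion

### D.1 The information in the scalar gap is insufficient

Let $\tilde l$ be the absolute difference between the training and test ECE, computed with $B$ bins of equal width. Theorem 4 of [1] states that
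$$\mathbb E\tilde l\le\sqrt{8\big(I(\tilde l;U\mid\tilde Z)+B\log2\big)/n}$$
whenever the prediction has a density given $W$.

Let $X$ be uniform on $[0,1]$, let $Y=1$, and let $R$ be uniform on $[1/4,1/2]$. Predict $1$ on the training inputs and $R+x/4$ elsewhere. The density condition holds and the training ECE is $0$. With $\bar X_{\rm te}$ denoting the mean test input, almost surely
$$\tilde l=1-R-\bar X_{\rm te}/4\in[1/4,3/4].$$
Given $(\tilde Z,U)$, this variable is uniform on an interval of length $1/4$. Hence $I(\tilde l;U\mid\tilde Z)\le\log2$, while $\mathbb E\tilde l\ge1/4$. This contradicts the stated bound for fixed $B$ and large $n$.

### D.2 Monte Carlo approximation of the modified statistic

Let $t\ge7$ and $N=\lceil e^{6t}\rceil$. Replace each expectation in (2) by an average over its own $N$ independent random subsets, using the same subsets for every $\phi$. Call the result $\hat F_\phi$. Return $\min\{a:\hat F_a^+<t/2\}$, or $0$ if this set is empty. This takes at most $N^2$ evaluations of $T$.

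The map $x\mapsto1/(1+e^tx)$ is $e^t$-Lipschitz on $[0,1]$. For fixed $\phi$ and $s$, it follows that
$$\mathbb E|e^{-\hat F_\phi}-e^{-F_\phi}|\le\frac{e^t+1}{2\sqrt N}\le e^{-2t}.$$
So this difference is at most $e^{-t}$, except with probability $e^{-t}$.

Apply this to $\phi_{q^+}^+$ and to $\phi=\min_{a<q^-}\phi_a^+$, which satisfies $\phi+\phi_{q^-}^-\ge1$. Outside the events on the right of (10), the bounds from Appendix B.2 and part 2 of Lemma 1 give
$$e^{-\hat F_{q^+}^+}>e^{-t/3}-e^{-t}>e^{-t/2},\qquad e^{-\hat F_\phi}\le2e^{-2t/3}+e^{-t}<e^{-t/2}.$$
By monotonicity, the output lies in $[q^-,q^+]$. Theorem 1 therefore holds for this approximation with an additional failure probability of $2e^{-t}$.
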